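# The Exact Tradeoff Between Sensor Resolution and Worst-Case Comfort in Packetized Direct Load Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packetized direct load control (PDLC) flattens the consumption of $N$ thermostatic loads by running exactly $m$ of them in each interval. This paper asks how narrow a comfort band can be guaranteed when each room reports only the position of its temperature among $q$ fixed thresholds. We assume $2\le m\le N-2$, a deterministic operator, and rooms that start at their set points. Disturbances are worst-case, sum to zero over the pool, and never warm a running room or cool an idle one.

Four theorems are proved. The first gives a placement of $q\ge2$ thresholds, common to all rooms, and a memoryless allocation rule with an explicit band. The second shows that no common placement does better, even with unlimited operator memory. The optimal width is thus determined exactly. For fixed $q$ and $m/N$ it is of order $N^{1/\lfloor q/2\rfloor}$ times the temperature drop due to one packet. The third shows that individually chosen thresholds do not improve this exponent, and that a single threshold or a request/withdrawal bit guarantees no band at any packet length. The fourth treats disturbances that leave a reserve of capacity. The exact width is recovered as the reserve vanishes, while for a fixed reserve four thresholds give a width independent of $N$.

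## I. Introduction

Thermostatic loads store heat, so an operator can reorder their running times to remove peaks in demand. Doing so without discomfort requires knowledge of the room temperatures. That knowledge costs sensing, communication and privacy, and it is useful to know how much of it is needed.

In the PDLC mechanism of Zhang and Baillieul [1], the operator hands out a fixed number of energy packets in every interval. For the undisturbed model they prove that sufficiently short packets keep all rooms comfortable. The packet length they certify is inversely proportional to the size of the pool. Their operator has exact temperatures, but their proof only checks which rooms are critically hot or critically cold. They also observe in a simulation that performance worsens when rooms merely request and withdraw service [1, Remark 5]. This suggests a question: *how much comfort does each additional level of the thermometer buy?*

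Several lines of work bear on this question. Complete and binary information are compared through a queueing model in [2], and randomized packet requests are used in [3]. With exact temperatures, the allocation problem is an online chairman assignment problem, closely related to the cup game. For one server the optimal deviation is a harmonic sum [4], [5]. For several servers, Kuszmaul [6] proved that the greedy rule has logarithmic backlog in the cup game. The closest work on imperfect observation is that of Jasińska, Kuszmaul and Lee [7], where heights are known up to a prescribed error. A threshold sensor is different: its error is unbounded in the two outer cells, and the placement of its thresholds is part of the design. Los and Sauerwald [8] trade the number of threshold queries against imbalance in randomized balls-into-bins allocation. To our knowledge, no band sublinear in $N$ was known for PDLC with a bounded number of thresholds, and no lower bound specific to such sensors was known.

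Our objective is to answer the question exactly, under the worst-case assumptions of Section II. In units of the drop due to one packet, one threshold guarantees nothing and two guarantee a width of exactly $N/2+1$. For fixed $m/N$, four thresholds give order $\sqrt N$ and six give order $N^{1/3}$. A third, fifth or seventh threshold improves only the constant.

The lower bound borrows the discarding of one room at a time from [4], [5]. From [6] it borrows the full loading of $m-1$ rooms and the use of a supremum over reachable states. The main new step is to move heat between rooms while every reading stays constant, which defeats an operator with any amount of memory.

Sections II and III give the setup and the model. Section IV constructs the thresholds and Section V proves them optimal. Section VI treats binary and individual sensors, and Section VII treats robustness. Section VIII gives an example and Section IX concludes.

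## II. The PDLC Setup with Threshold Sensors

The following points define the problem.

(1) There are $N$ rooms with set points $T_{set}^i$, whose average is $T_{set}^{ave}$. As in [1], exactly $m=N(T_{out}-T_{set}^{ave})/T_g$ rooms are served in each interval of length $\Delta t$. Here $T_{out}$ is the outside temperature and $T_g$ is the temperature gain of an air conditioner. We assume that $m$ and $n=N-m$ are integers, both at least 2.

(2) Every room starts at its set point. The disturbances sum to zero in each interval, so the pool stays in the steady state thermal equilibrium of [1]. A served room never warms and an idle room never cools. The disturbances are otherwise arbitrary.

(3) Each room compares its deviation from its set point with $q$ thresholds, which are fixed in time and may coincide. Its *reading* is the number of thresholds below the deviation. The convention at equality does not matter. Except in Section VI, all rooms use the same thresholds.

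(4) The operator chooses the served rooms as a deterministic function of all present and past readings. A *design* consists of the thresholds and this function.

## III. Thermal Model

We use the disturbed model of [1],

$$T^i_{k+1}=(1-a)T^i_k+aT_{out}-bu^i_k+a\epsilon^i_k,$$

where $a=1-e^{-\Delta t/\tau}$, $b=aT_g$, $\tau$ is the thermal time constant, and $u_k^i\in\{0,1\}$ indicates service. Define the scaled deviation and the *load* by

$$x_k^i=\frac{T_k^i-T_{set}^i}{b},\qquad p_k^i=\frac{T_{out}+\epsilon_k^i-T_k^i}{T_g}.$$

Without approximation, the first two assumptions become

$$x_{k+1}=x_k+p_k-u_k,\qquad x_0=0,\qquad p_k\in[0,1]^N,\qquad \sum_i p_k^i=\sum_i u_k^i=m. \tag{1}$$

Every such load sequence comes from an admissible disturbance. We write $x(S)=\sum_{i\in S}x^i$. A design *guarantees* $[L,U]$ if $x_k^i\in[L,U]$ for all $i$, all $k$ and all load sequences. The comfort band then has width $\Delta=b(U-L)$.

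The model is invariant under the *reflection*

$$x\to-x,\qquad u\to1-u,\qquad p\to1-p,\qquad m\leftrightarrow n,$$

which also negates the thresholds.

For integers $r\ge1$ and $M\ge3$, define

$$f_r(M)=\min\Big\{\sum_{j=1}^r\Big(\frac{\alpha_j}{\alpha_{j-1}}-1\Big):\ 2=\alpha_0\le\alpha_1\le\dots\le\alpha_r=M,\ \alpha_j\in\mathbb Z\Big\}.$$

The next two sections show that for $q\ge2$ the least width that can be guaranteed is

$$\boxed{\,W_q=2+\min_{r,r'\ge1,\ r+r'\le q}\big[f_r(m+1)+f_{r'}(n+1)\big].\,} \tag{2}$$

## IV. Steady State Operation with $q$ Thresholds

The *level rule* serves $m$ rooms with the highest readings, breaking ties arbitrarily. Under this rule an idle room is never strictly above a threshold while a served room is strictly below it.

Put $z_k=x_k-u_k$. Then $z_{k+1}=z_k+p_k-u_{k+1}$ and $\sum_i z_k^i=-m$. Both relations hold for $k=-1$ if we set $z_{-1}^i=-m/N$ and $p_{-1}^i=m/N$. Define

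$$E_c(z)=\sum_i(z^i-c)^+,\qquad D_d(z)=\sum_i(d-1-z^i)^+.$$

The reflection sends $z$ to $-1-z$, so it exchanges $D_d$ and $E_{-d}$. The following lemma controls one step. Its parameter $\rho$ is zero until Section VII.

**Lemma 1.** Use the level rule, write $z=z_k$ and $z'=z_{k+1}$, and suppose that $p_k^i\le1-\rho$ for all $i$. Let $c$ be a threshold, let $S=\{i:z'^i>c\}$, and let $s$ be the number of rooms in $S$ that are idle at time $k+1$. Then

(a) $E_c(z')\le E_c(z)+s-\rho|S|$;

(b) if $s\ge1$, then $E_c(z')\le D_d(z)+n-mc-nd-s(c-d)-|S|$ for every $d$;

(c) $E_c(z')\le E_{c'}(z')+|S|(c'-c)$ for every $c'\ge c$.

*Proof:* We have $E_c(z')=z'(S)-c|S|$, which gives (c). Since $z'(S)=z(S)+p_k(S)-(|S|-s)$, it also gives (a).

For (b), some idle room is above $c$. Every served room therefore has $x_{k+1}^i\ge c$, and hence $z'^i\ge c-1$. Let $R$ be the union of $S$ and the served rooms, so that $|R|=m+s$. Then

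$$E_c(z')\le z'(R)-(m+s)c+(m+s-|S|).$$

The $n-s$ rooms outside $R$ are idle and satisfy $z'^i\ge z^i$. Thus

$$z'(R)=-m-z'(R^c)\le-m-(n-s)(d-1)+D_d(z).$$

Combining the two inequalities gives (b). ∎

We now place the thresholds. Choose $r,r'$ and chains

$$2=\alpha_0\le\dots\le\alpha_r=m+1,\qquad 2=\beta_0\le\dots\le\beta_{r'}=n+1$$

that attain (2). The thresholds are

$$c_j=\gamma+\sum_{i=1}^j\Big(\frac{\alpha_i}{\alpha_{i-1}}-1\Big)\quad(1\le j\le r),\qquad d_j=\gamma-\sum_{i=1}^j\Big(\frac{\beta_i}{\beta_{i-1}}-1\Big)\quad(1\le j\le r'), \tag{3}$$

where $\gamma$ is the unique number for which

$$(m+1)c_r+(n+1)d_{r'}=2\gamma. \tag{4}$$

**Theorem 1.** Under the assumptions of Section II with $q\ge2$, the level rule with the thresholds (3) guarantees $[d_{r'}-1,\,c_r+1]$. This band has width $W_q$.

*Proof:* Define the budgets

$$\bar E_j=(m+1)(c_r-c_j-1)+\alpha_j,\qquad \bar D_j=(n+1)(d_j-d_{r'}-1)+\beta_j.$$

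Since $\alpha_{j+1}-\alpha_j=\alpha_j(c_{j+1}-c_j)$, we have

$$\bar E_r=0,\qquad \bar E_j=\bar E_{j+1}+(m+1-\alpha_j)(c_{j+1}-c_j). \tag{5}$$

We prove by induction on $k\ge-1$ that

$$E_{c_j}(z_k)\le\bar E_j\quad\text{and}\quad D_{d_j}(z_k)\le\bar D_j\quad\text{for all }j. \tag{6}$$

The construction is symmetric under reflection, so at each time it suffices to check the first family.

At $k=-1$ we have $E_{c_j}=(-m-Nc_j)^+$. By (5), $\bar E_j\ge0$. By (4),

$$\bar E_j+m+Nc_j=2(\gamma-d_{r'})+(n-1)(c_j-d_{r'})+\alpha_j-1\ge0.$$

So (6) holds initially.

Assume (6) at time $k$, and apply Lemma 1 with $c=c_j$ for $j=r,r-1,\dots,1$ in turn. If $s=0$, part (a) gives the bound. If $j<r$ and $|S|\le m+1-\alpha_j$, it follows from part (c), equation (5) and the bound just proved for $j+1$.

In every remaining case $s\ge1$ and $|S|\ge m+2-\alpha_j$. Apply part (b) with $d=d_1\le c_j$. Using $\beta_1=2+2(\gamma-d_1)$ and then (4), we obtain

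$$\begin{aligned}E_{c_j}(z_{k+1})&\le\bar D_1+n-(m+1)c_j-(n-1)d_1-|S|\\&=2\gamma-(n+1)d_{r'}-(m+1)c_j+1-|S|\\&=\bar E_j+(m+2-\alpha_j)-|S|\ \le\ \bar E_j.\end{aligned}$$

This proves (6). As $\bar E_r=\bar D_{r'}=0$, every $z_k^i$ lies in $[d_{r'}-1,c_r]$. The theorem follows from $x_k=z_k+u_k$. ∎

**Remark 1.** For $q=2$ the thresholds are $-(m-1)/2$ and $(n-1)/2$, and the band is $[-(m+1)/2,(n+1)/2]$. The set point divides the band almost in the ratio $m:n$ chosen in [1]. The width $N/2+1$ also has the linear growth found there.

## V. Optimality of the Comfort Band

Fix a design with at least one threshold. Call a state *generic* if no coordinate differs from a threshold by an integer. A *run* is a finite closed-loop trajectory of positive length whose states after time 0 are all generic. Runs exist, and any run can be continued with a load in $\{0,1\}^N$. In this section we assume only that all runs stay in $[L,U]$. This weaker hypothesis will be needed in Section VII.

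Taking suprema over the final states of all runs and over sets of rooms, let

$$\Phi=\sup_{|A|=m-1}x(A),\qquad \Psi=\sup_{|R|=m+1}x(R).$$

Both are finite. Since $\sum_i x^i$ is constant, passing to complements shows that reflection changes the sign of $\Psi-\Phi$.

Fix $0<\eta<1/2$ and put $\omega=1-\eta$. Choose a run and a set $A$ of $m-1$ rooms with $x(A)>\Phi-\eta$. From now on every room in $A$ receives load 1. The operator must then always serve all of $A$, since otherwise $x(A)$ would exceed $\Phi$. Thus $x(A)$ stays constant, and one packet per interval remains free.

For a nonempty set $P$ disjoint from $A$, a load is *of type $P$* if it is 1 on $A$ and 0 outside $A\cup P$. Under such a load, $x(P)$ is unchanged if the free packet goes to $P$, and it rises by 1 otherwise. Since $x(P)$ is bounded, we can continue with loads of type $P$ until no further continuation of this type makes the free packet leave $P$. We then call the run *settled* for $P$. Settling never lowers $x(P)$.

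An interval $(\ell,h)$, possibly unbounded, is a *window* of a sensor if the following holds. Over all temperature sequences in which every fall ends above $\ell$ and every rise ends below $h$, the number of changes of the reading is bounded. Any open interval containing no threshold is a window, because such a sequence moves monotonically until it enters the interval and then stays inside.

**Lemma 2.** Let the run be settled for $P$, with $|P|\ge2$. Give each $i\in P$ a window $(\ell_i,h_i)$, and suppose that the numbers

$$\theta_i=\max\Big\{\ell_i,\ x(P)-\sum_{j\in P\setminus\{i\}}h_j\Big\}$$

are finite. Then some continuation of type $P$ leaves $x(P)$ unchanged and ends with $x^i\le\theta_i-\omega$ for some $i\in P$.

*Proof:* Under loads of type $P$, the sum $x(P)$ is now constant and the rooms outside $P$ do not move. Call such a continuation *quiet* if, for each $j\in P$, every fall of room $j$ ends above $\ell_j$ and every rise ends below $h_j$. The choice $p=u$ is always quiet.

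The number of reading changes in a quiet continuation is bounded, so we may follow one that maximizes it. After that, all quiet continuations have the same constant readings. They therefore produce the same infinite sequence of decisions. Some room $i\in P$ is served infinitely often in this sequence.

Whenever $i$ is idle, take $p=u$. Suppose that $i$ is served and $x^i>\theta_i+\eta$. Then

$$\sum_{j\in P\setminus\{i\}}(h_j-x^j)^+\ge x^i-\theta_i>\eta.$$

We can therefore give the rooms $j\in P\setminus\{i\}$ with $x^j<h_j$ loads $p^j\in(0,h_j-x^j)$ whose total $\delta$ lies in $(\eta/2,\eta)$, and set $p^i=1-\delta$. These choices form a nonempty open set, so the next state can be taken generic. The step is quiet and lowers $x^i$ by more than $\eta/2$.

After finitely many such steps, room $i$ is served at a time when $x^i\le\theta_i+\eta$. At that time put the whole free unit of load on another room of $P$. Room $i$ falls by 1, as required. ∎

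A *round* consists of applying Lemma 2, removing the room $i$ from $P$, and settling again. We start with the run settled for $P=A^c$, which has $n+1\ge3$ rooms, and play rounds until $|P|=2$. At that point $|A\cup P|=m+1$, so

$$x(P)<\Psi-\Phi+\eta. \tag{7}$$

**Lemma 3.** Let $\gamma^*=(\Psi-\Phi)/2$, and let $r'$ be the number of thresholds strictly below $\gamma^*$. Then $r'\ge1$ and

$$\gamma^*-L\ge1+f_{r'}(n+1).$$

*Proof:* Let $\mu_t$ be the mean of $x$ over $P$ when the run is settled with $|P|=t$. In the round that starts with $t$ rooms, give every room the same window $(\ell,h)$. Here $\ell\le\mu_t\le h$ are consecutive distinct points among the thresholds and $\pm\infty$. Then

$$\theta=\max\{\ell,\ t\mu_t-(t-1)h\}$$

is finite and at most $\mu_t$. The room removed in the first round ends at or above $L$, so

$$\mu_{n+1}\ge L+\omega. \tag{8}$$

Each round gives $(t-1)\mu_{t-1}\ge t\mu_t-\theta+\omega$. Assign to the round the threshold $c=\ell$ if $\theta=\ell$, and the threshold $c=h$ otherwise. With $\nu_t=\max\{\mu_t,c\}$, both cases read

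$$(t-1)(\mu_{t-1}-c+\omega)\ge t(\nu_t-c+\omega). \tag{9}$$

In particular $\mu_{t-1}\ge\nu_t+\omega/(t-1)>c$. Both ends of the next window are then at least $c$, so the assigned thresholds never decrease.

By (7), $\mu_2<\gamma^*+\eta/2$. The last assigned threshold is therefore at most

$$\mu_2-\omega/2<\gamma^*+\eta-1/2<\gamma^*.$$

Hence $r'\ge1$, and the rounds split into at most $r'$ consecutive blocks, each with a single assigned threshold.

Consider a block with threshold $c$ that reduces $|P|$ from $t$ to $t'$. Chaining (9) gives $t'(\mu_{t'}-c+\omega)\ge t(\nu_t-c+\omega)$. Therefore

$$\mu_{t'}-\mu_t\ \ge\ \mu_{t'}-\nu_t\ \ge\ \Big(\frac t{t'}-1\Big)(\nu_t-c+\omega)\ \ge\ \omega\Big(\frac t{t'}-1\Big).$$

The sizes of $P$ at the ends of the blocks form an integer chain from 2 to $n+1$ with at most $r'$ steps. Summing over the blocks and using (8), we get

$$\gamma^*+\eta/2>\mu_2\ge L+\omega+\omega f_{r'}(n+1).$$

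Neither $\gamma^*$ nor $r'$ depends on $\eta$. Letting $\eta\to0$ completes the proof. ∎

The two lemmas give the converse of Theorem 1.

**Theorem 2.** Under the assumptions of Section II, every design with $q\ge2$ common thresholds that guarantees $[L,U]$ satisfies $U-L\ge W_q$. Consequently, some band of width $\Delta$ can be guaranteed if and only if

$$T_g\,(1-e^{-\Delta t/\tau})\,W_q\le\Delta. \tag{10}$$

*Proof:* Let $r$ be the number of thresholds strictly above $\gamma^*$. Reflection negates $\gamma^*$, so Lemma 3 for the reflected design gives $r\ge1$ and $U-\gamma^*\ge1+f_r(m+1)$. Add this to the inequality of Lemma 3 and use $r+r'\le q$. Theorem 1 gives the sufficiency of (10). ∎

**Remark 2.** Put $Q=(M/2)^{1/r}$. The arithmetic-geometric mean inequality and the chain $\alpha_j=\lceil2Q^j\rceil$ give

$$r(Q-1)\le f_r(M)\le r(Q-1/2).$$

For fixed $\kappa\ge1$, as $N\to\infty$ with $m/N$ bounded away from 0 and 1, it follows that

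$$W_{2\kappa}\sim\kappa\Big[\Big(\frac m2\Big)^{1/\kappa}+\Big(\frac n2\Big)^{1/\kappa}\Big],\qquad W_{2\kappa+1}\sim\kappa\Big(\frac{\min\{m,n\}}2\Big)^{1/\kappa}.$$

The warm and cold sides need separate thresholds, and the side with fewer of them sets the exponent.

**Remark 3.** Chains that double at each step show that $2\lceil\log_2N\rceil$ thresholds give $W_q\le2+2\log_2N$. Readings of $\log_2\log_2N+O(1)$ bits therefore suffice for a logarithmic band. Since $\beta/\alpha-1\ge\sum_{t=\alpha}^{\beta-1}1/t$, no chain beats the one that uses every integer. Thus $W_q$ is constant for $q\ge N-2$.

## VI. Binary Information and Individual Thresholds

The binary protocol of [1, Remark 5] uses a *relay*. A room sets a request bit when its temperature is at or above a level $c_+$, and clears the bit at or below a level $c_-<c_+$. Otherwise the bit keeps its value. In this section the sensor levels and the bands may differ between rooms.

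**Theorem 3.** Keep the other assumptions of Section II.

(i) If every room has a relay or a single threshold, no operator guarantees a bounded band, whatever the packet length.

(ii) Let $\kappa\ge1$, and let every room have at most $2\kappa+1$ thresholds of its own. If each room is guaranteed a band of width $W>0$, then

$$W>\frac12\Big(\frac{\min\{m,n\}}2\Big)^{1/\kappa}-1.$$

*Proof:* Lemma 2 and (7) hold for any sensors that have the stated windows. They use neither the initial state nor the constant value of $\sum_i x^i$, so we may shift the origin of each room separately.

In both parts we assume that the claim fails and play rounds that end with $|P|=2$ and $x(P)\ge\omega$. Since $\omega>\eta$, inequality (7) then gives $\Psi>\Phi$. The same argument for the reflected design gives $\Phi>\Psi$, a contradiction.

(i) Put each room's origin at its threshold, or midway between its relay levels. Then $(-\infty,0)$ is a window. Indeed, if all rises end below 0, a cleared request bit is never set again. Likewise $(0,\infty)$ is a window, as the reflected argument requires.

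Use $(-\infty,0)$ in every round. Then $\theta_i=x(P)$, so the remaining rooms have sum at least $\omega$ after each round.

(ii) Thresholds outside a room's band carry no information, and extra thresholds can be ignored by the operator. We may thus assume that room $i$ has thresholds $c_1^i<\dots<c_{2\kappa+1}^i$ within its band. Put its origin at $c_{\kappa+1}^i$, set $c_0^i=-\infty$, and define

$$\sigma_j=x(P)-\sum_{i\in P}c_j^i\qquad(j\ge1).$$

Then $\sigma_j-W|P|\le\sigma_{j+1}\le\sigma_j$. A round *of index $j$* uses the windows $(c_j^i,c_{j+1}^i)$. By Lemma 2, it either increases $\sigma_j$ by at least $\omega$ or ends with $\sigma_{j+1}\ge\omega$. For $j=0$ the second alternative holds.

Let $K=\lceil2W\rceil+1$. If the claimed bound fails, then $\min\{m,n\}\ge2K^\kappa$. We show that for $j=1,\dots,\kappa+1$ we can reach

$$\sigma_j\ge\omega\quad\text{with}\quad|P|\ge2K^{\kappa+1-j}.$$

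One round of index 0 does this for $j=1$. Given the statement for some $j\le\kappa$, play rounds of index $j$ until $\sigma_{j+1}\ge\omega$. This happens no later than when $|P|$ reaches $t=2K^{\kappa-j}$. Otherwise at least $(K-1)t$ rounds would each have increased $\sigma_j$ by $\omega>1/2$ or more, giving

$$\sigma_{j+1}\ge\omega+\omega(K-1)t-Wt\ge\omega.$$

Finally, rounds of index $\kappa+1$ preserve $x(P)=\sigma_{\kappa+1}\ge\omega$ until two rooms remain. ∎

**Remark 4.** A relay has two contacts, just as a sensor with two thresholds does. Reporting both contacts allows the width $N/2+1$, while merging them into one request bit allows no finite width. This is a worst-case form of the observation made in [1].

## VII. Robustness Analysis

So far a disturbance may cancel an air conditioner completely. Say that the loads have *reserve* $\rho$ if $p_k^i\in[\rho,1-\rho]$ for all $i$ and $k$, where $0<\rho\le\min\{m,n\}/N$. The next theorem shows that (2) remains the answer in the limit of small reserve. It also shows that a fixed reserve stops the growth with $N$.

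**Theorem 4.** Keep the assumptions of Section II.

(i) Given $N$, $m$, $q\ge2$ and $W<W_q$, there is a $\rho>0$ such that no design with $q$ common thresholds guarantees width $W$ against loads with reserve $\rho$.

(ii) Let $\kappa\ge2$ and $w=\max\{3,(4/\rho)^{1/\kappa}\}$. Against loads with reserve $\rho$, the level rule with $2\kappa$ suitably centered thresholds at spacing $w$ guarantees width $2+(2\kappa-1)w$.

*Proof:* (i) Suppose that such designs exist for a sequence $\rho_\nu\to0$. Their bands contain 0, so we may take all thresholds in $[-W-1,W+1]$. The initial reading is fixed. Each operator is therefore a map from the countable set of finite strings of later readings to a finite set of decisions. Along a subsequence, the thresholds and band edges converge and these maps converge pointwise. This defines a limit design.

Take a run of the limit design with loads $p_k$. Apply to the $\nu$-th design the loads

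$$(1-N\rho_\nu)\,p_k^i+m\rho_\nu,$$

which sum to $m$ and have reserve $\rho_\nu$ for large $\nu$. The run is finite and avoids all thresholds after time 0. By induction over its steps, for large $\nu$ the readings and decisions agree with those of the run, and the states converge to its states. Every run of the limit design thus stays in a band of width $W$. Section V used only this hypothesis, so $W\ge W_q$, a contradiction.

(ii) Put $g_j=2(1+w)^{j-\kappa}$. Then

$$g_\kappa=2,\qquad g_j\le\tfrac12\ \ (j<\kappa),\qquad g_{j+1}-g_j=wg_j,\qquad g_1\le\rho w/2.$$

Place $d_\kappa<\dots<d_1<c_1<\dots<c_\kappa$ at spacing $w$, centered so that $mc_\kappa+nd_\kappa=(m-n)(1-g_1)$. We repeat the induction (6) with the budgets

$$\bar E_j=m(c_\kappa-c_j-2+g_j),\qquad \bar D_j=n(d_j-d_\kappa-2+g_j).$$

The construction is again symmetric under reflection. We have $\bar E_\kappa=0$ and $\bar E_j=\bar E_{j+1}+m(1-g_j)w$. The initial condition follows from $\bar E_j\ge0$ and

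$$\bar E_j+m+Nc_j=n(c_j-d_\kappa-1+g_1)+m(g_j-g_1)\ge0.$$

In the inductive step, Lemma 1(a) settles the case $s\le\rho|S|$. Lemma 1(c) settles the case where $j<\kappa$ and $|S|\le m(1-g_j)$. Otherwise $s\ge1$, and Lemma 1(b) with $d=d_1$ gives

$$E_{c_j}(z_{k+1})\le\bar E_j+\big[m(1-g_j)-|S|\big]+\big[mg_1-sw\big].$$

For $j=\kappa$ the brackets sum to at most $m(g_1-1)<0$. For $j<\kappa$ the first bracket is negative and $|S|>m/2$. Then $sw>\rho mw/2\ge mg_1$, so the second is negative too. Hence (6) holds, and the band $[d_\kappa-1,c_\kappa+1]$ is guaranteed. ∎

## VIII. Numerical Example

The pool simulated in [1] has $N=100$ and $m=50$. Optimal chains with one, two and three steps are $(2,51)$, $(2,10,51)$ and $(2,6,17,51)$. Formula (2) and Theorem 3 give the following widths, rounded to two decimals.

| Thresholds $q$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge98$ |
|---|---|---|---|---|---|---|---|
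| Least width $\Delta/b$ | $\infty$ | 51.00 | 34.60 | 18.20 | 15.93 | 13.67 | 9.00 |

For $q=4$ the thresholds lie at $\pm4b$ and $\pm8.1b$ from the set point, and no room deviates by more than $9.1b$.

With $T_g=40$, $\tau=20$ minutes and $\Delta=2$, condition (10) allows packets of about 1.2 seconds for $q=2$, 3.3 seconds for $q=4$, and 6.7 seconds for $q\ge98$. These are far shorter than the one-minute packets of [1], which were tested against random disturbances with a reserve above 0.2. A guarantee against all admissible disturbances at practical packet lengths therefore needs a much wider band.

## IX. Conclusions and Future Work

This paper has determined the narrowest comfort band that a deterministic PDLC operator can guarantee with $q$ common fixed thresholds, under the worst-case disturbances of Section II. A memoryless rule attains the optimum. For fixed $m/N$ the exponent of $N$ improves only at every second threshold, even if thresholds are chosen room by room. Binary requests give no guarantee against this class of disturbances.

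We have not shown that the dependence on the reserve in Theorem 4(ii) is sharp. Other open directions are randomized operators facing disturbances fixed in advance, and pools whose rooms have different packet drops.
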